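\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\yhat}{\widehat{\mathbf{y}}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Square-Root Limits on the Percentage Stability\\ of Forecast Reconciliation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Share-based reconciliation of a two-level hierarchy keeps forecasts positive and amplifies small percentage revisions of its input by a factor of at most three. Wang et al.\ recently showed that weighted least squares recovers this method, and proposed it as the extension to overlapping hierarchies. We ask how much stability any extension can keep. We consider $N$ forecasts with $K$ independent homogeneous linear constraints that have a positive solution, and allow every reconciliation rule that leaves coherent forecasts unchanged. In the worst case over constraints, the best possible amplification factor is $\Theta(\sqrt N)$, and a reweighted least squares rule attains this order. We also extend the two-level share formula to an always-positive rule for arbitrary constraints, and construct a rule with amplification $O(\sqrt{K\log N})$. Four ordinary cross-tabulated datasets force amplification $\Omega(\sqrt{K/\log K})$ for every rule, which is tight up to a factor $O(\log K)$. A lower bound of the same order holds for top-down disaggregation from three overlapping sets of totals.
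\end{abstract}

\section{Introduction}\label{sec:intro}
A retailer's forecasts are revised often, and each revision is followed by a new reconciliation. Planners would like a small revision to have a small effect on the reconciled plan. Since the forecasts range from single items to company totals, ``small'' has to be understood in percentage terms.

Wang, Johnson, Klee and Malloy \cite{wang} reconcile a base forecast $\yhat\in\R^N$ by solving
\begin{equation}\label{eq:basic}
\min_{\y}\ \tfrac12\|\y-\yhat\|_{2,\W}^2\qquad\text{s.t.}\quad \A\y=\zeros,\quad \y\ge\zeros,
\end{equation}
with more than four billion forecasts and $47{,}213$ constraints taken from five tabular datasets. They connect this problem to share-based methods in two ways. First, suppose each column of $\A$ has one nonzero entry, equal to $\pm1$, and $W_{nn}=1/\widehat y_n$. Then the solution is positive \cite[Theorem 4.1]{wang}. If $S_k^+$ and $S_k^-$ are the sums of the base forecasts with sign $+$ and $-$ in row $k$, it is
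\begin{equation}\label{eq:share}
y_n=\widehat y_n\,\frac{2S_k^{\mp}}{S_k^++S_k^-}\qquad\text{when }A_{kn}=\pm1 .
\end{equation}
Second, top-down disaggregation on trees and bottom-up aggregation on strict trees are limits of least squares solutions \cite[Theorem 4.2]{wang}. They also give a two-row matrix for which least squares without the sign constraint returns a negative forecast.

The methods recovered by these theorems have a stronger property than positivity. If every base forecast is revised by a factor between $e^{-\epsilon}$ and $e^{\epsilon}$, then every value in Eq.~\eqref{eq:share} changes by a factor between $e^{-3\epsilon}$ and $e^{3\epsilon}$. We say that its \emph{sensitivity} is at most $3$. Bottom-up aggregation has sensitivity $1$, and top-down disaggregation on a tree of depth $D$ has sensitivity at most $2D+1$. Adding items to a hierarchy of fixed depth does not affect these bounds.

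In this paper we determine how far this behavior extends to overlapping hierarchies. We allow any weights, any loss and any algorithm. We assume only that a positive coherent forecast exists, and that coherent inputs are returned unchanged. Our contributions are the following.
\begin{enumerate}
\item For every $\A$, a reweighting of the percentage loss in \cite{wang} is always positive and has sensitivity at most $\sqrt N$. When $N$ is a power of $4$, there is a $\pm1$ matrix for which no rule does better than $(1+\sqrt N)/2$. See Theorems \ref{thm:sqrtN} and \ref{thm:hadamard}.
\item Eq.~\eqref{eq:share} extends to an always-positive formula for every $\A$ of rank $K$, with sensitivity at most $2K+1$. A related rule has sensitivity $O(\sqrt{K\log N})$. See Theorems \ref{thm:extension} and \ref{thm:sqrtK}.
\item For a fixed number of tabular datasets, sensitivity $O(\sqrt{K\log K})$ is achievable however many forecasts they contain. Two datasets allow sensitivity $3$, three can force $\Omega(\log K)$, and \emph{four can force $\Omega(\sqrt{K/\log K})$}. See Corollary \ref{cor:tables} and Section \ref{sec:tables}.
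\item Every top-down rule that fits a $q\times q\times q$ table to three sets of totals has sensitivity $\Omega(\sqrt{q/\log q})$. See Corollary \ref{cor:topdown}.
\end{enumerate}

Section \ref{sec:rules} defines the problem and gives the rules, and Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:discussion} covers consequences and remaining gaps, and Section \ref{sec:related} reviews related work. The longer proofs are in the appendices.

\section{Formulation and Reconciliation Rules}\label{sec:rules}
Let $\A\in\R^{K\times N}$ have columns $a_1,\dots,a_N$. We delete redundant rows and set aside unconstrained items, so $\A$ has rank $K\ge1$ and no zero column. Throughout, we assume that the set of positive coherent forecasts
\[
\cone=\{\y>\zeros:\A\y=\zeros\}
\]
is nonempty. In particular $K<N$. We measure percentage change between positive vectors by
\[
d(\y,\y')=\max_n|\log y_n-\log y'_n|.
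\]
A \emph{rule} is a map $R:\R^N_{>0}\to\cone$ with $R(\y)=\y$ for all $\y\in\cone$. Its \emph{sensitivity} is its Lipschitz constant for $d$. We write $\Lambda(\A)$ for the infimum of the sensitivities of all rules, and note that $\Lambda(\A)\ge1$.

For a continuously differentiable rule, the sensitivity of item $n$ at $\yhat$ is
\[
s_n(\yhat)=\sum_{j=1}^N\left|\frac{\partial\log R_n(\yhat)}{\partial\log\widehat y_j}\right|,
\]
and the sensitivity of the rule is $\sup_{n,\yhat}s_n(\yhat)$. Products and quotients of vectors are entrywise.

\subsection{Reweighted Percentage Least Squares}
The percentage loss of \cite[Section 4.1]{wang} charges item $n$ a multiple of $\frac12u_n^2-u_n$, up to a constant, where $u_n=y_n/\widehat y_n$. We replace the linear term by a logarithm. Given importance weights $\gamma_n>0$ with $\sum_n\gamma_n=1$, let
\begin{equation}\label{eq:rule1}
R(\yhat)=\arg\min_{\y\in\cone}\ \sum_{n=1}^N\gamma_n\Big(\tfrac12u_n^2-\log u_n\Big).
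\end{equation}
The following is proved in Appendix \ref{app:reweighted}.

\begin{theorem}\label{thm:sqrtN}
Eq.~\eqref{eq:rule1} defines a smooth rule. For every $\yhat>\zeros$:
\begin{enumerate}
\item $\y=R(\yhat)$ solves Eq.~\eqref{eq:basic} with diagonal weights $W_{nn}=\gamma_n(1+\widehat y_n/y_n)/\widehat y_n^{\,2}$;
\item $s_n(\yhat)\le\gamma_n^{-1/2}$ for every $n$;
\item $\big(\sum_n\gamma_ns_n(\yhat)^2\big)^{1/2}\le2+2\sqrt K$.
\end{enumerate}
In particular, equal importance weights give $\Lambda(\A)\le\sqrt N$.
\end{theorem}

These bounds hold however badly scaled or incoherent the base forecasts are.

\subsection{A Share Formula for Arbitrary Constraints}
The fraction in Eq.~\eqref{eq:share} is twice a probability, and this reading applies to every $\A$. Let $\theta\in\R^K$ be a random vector with density proportional to $\exp(-\sum_j\widehat y_j(a_j^\top\theta)_+)$, and set
\begin{equation}\label{eq:rule2}
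R_n(\yhat)=2\,\widehat y_n\Pr[a_n^\top\theta>0].
\end{equation}

\begin{theorem}\label{thm:extension}
Eq.~\eqref{eq:rule2} defines a rule with sensitivity at most $2K+1$. If each column of $\A$ has one nonzero entry, equal to $\pm1$, this rule coincides with Eq.~\eqref{eq:share}.
\end{theorem}

The proof is in Appendix \ref{app:extension}.

\begin{example}\normalfont
The counterexample in \cite[Appendix D]{wang} is
\[
\A=\begin{bmatrix}1&0&-1&0&-1\\0&1&0&-1&-1\end{bmatrix},\qquad\yhat=(1,1,5,5,1)^\top,
\]
where least squares gives the last item the value $-0.25$. The lines $a_n^\top\theta=0$ cut the plane into six sectors. Counterclockwise from the positive quadrant, their probabilities are proportional to $36,6,1,1,1,6$. Thus Eq.~\eqref{eq:rule2} returns $\frac1{51}(86,86,80,80,6)^\top$.
\end{example}

\subsection{Many Forecasts and Few Constraints}
In \cite{wang} the number of constraints is far smaller than the number of forecasts. Part (3) of Theorem \ref{thm:sqrtN} then gives sensitivity $O(\sqrt K)$ for a typical item. Our main upper bound, proved in Appendix \ref{app:sqrtK}, gives nearly the same guarantee for all items at once.

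\begin{theorem}\label{thm:sqrtK}
There is an absolute constant $C$ such that $\Lambda(\A)\le C\sqrt{K\log N_0}$, where $N_0\le N$ is the number of distinct columns of $\A$.
\end{theorem}

Recall how \cite[Section 3.2]{wang} builds $\A$ from tabular datasets. Each pair of datasets is grouped by the dimensions the two have in common, and their sums must agree in every group. With $T$ datasets, a column of $\A$ has at most $T-1$ nonzero entries, all equal to $\pm1$. Hence $N_0\le(2K+1)^{T-1}$.

\begin{corollary}\label{cor:tables}
If $\A$ is built from $T$ tabular datasets, then $\Lambda(\A)\le C\sqrt{TK\log(2K+1)}$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
The bounds in this section, proved in Appendix \ref{app:lower}, hold for every rule. The proofs use only base forecasts arbitrarily close to $\cone$, so a method cannot avoid them by returning zero or negative values elsewhere. They therefore cover Eq.~\eqref{eq:basic}, with or without the sign constraint, for any positive weights, including weights that depend on $\yhat$.

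\subsection{General Aggregation Matrices}
A classical example from the theory of projections (see Section \ref{sec:related}) shows that Theorem \ref{thm:sqrtN} is sharp within a factor of two.

\begin{theorem}\label{thm:hadamard}
For $N=4^k$ with $k\ge1$, there is a matrix $\A\in\{1,-1\}^{K\times N}$ with $K=(N-\sqrt N)/2$ and $\ones\in\cone$ such that
\[
\Lambda(\A)\ge\frac{1+\sqrt N}{2}>\sqrt{K/2}.
\]
For any rule that is differentiable at $\ones$, the same bound holds for the average of the $s_n(\ones)$.
\end{theorem}

\subsection{Tabular Datasets}\label{sec:tables}
The matrix above is dense, while a column built from $T$ datasets has fewer than $T$ nonzero entries. One might hope that this sparsity restores stability. For $T=2$ it does, since Eq.~\eqref{eq:share} applies.

Call a dataset \emph{complete} if it has one forecast for each combination of its labels. Consider four complete datasets, with $q$ labels in every dimension:
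\begin{center}
\begin{tabular}{ll}
$\mathcal T_1$: (week, product, warehouse), & $\mathcal T_2$: (week, seller, region),\\
$\mathcal T_3$: (product, seller), & $\mathcal T_4$: (warehouse, region).
\end{tabular}
\end{center}
Here $N=2q^3+2q^2$ and $K\le5q+1$. Constant tables with equal totals are coherent.

\begin{theorem}\label{thm:four}
For these four datasets and every $q\ge9$,
\[
\Lambda(\A)\ge\frac14\sqrt{\frac q{\log_2q}} .
\]
\end{theorem}

Corollary \ref{cor:tables} gives $\Lambda(\A)=O(\sqrt{q\log q})$, so the bound is tight up to a factor $O(\log q)$. The proof chooses a coherent forecast near which the group-by constraints carry out a fast Walsh--Hadamard transform.

Three datasets are already enough to rule out a constant bound. Their constraints describe a network flow, and we adapt a standard argument from oblivious routing.

\begin{proposition}\label{prop:three}
For the three complete datasets (week, product), (product, region) and (region, week), with $q\ge2$ labels per dimension, $K\le3q$ and $\Lambda(\A)\ge c\log q$ for an absolute constant $c>0$.
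\end{proposition}

\section{Discussion and Extensions}\label{sec:discussion}
\subsection{Can top-down disaggregation remain stable?}
The top-heavy weighting of \cite{wang} holds the top level fixed in the limit and adjusts the levels below it. Consider the analogous task with $r$ overlapping top levels. The input is a positive $r$-way table with $q$ labels per dimension, together with $r$ positive vectors of target totals that have a common sum. A \emph{top-down rule} returns a positive table with these one-way totals, and leaves the table unchanged if it already has them. Iterative proportional fitting is an example. Sensitivity is measured with $d$ on the whole input.

\begin{corollary}\label{cor:topdown}
For $r=1$, share-based disaggregation has sensitivity at most $3$. For $r=2$, every top-down rule has sensitivity $\Omega(\log q)$. For $r=3$ and $q\ge9$, every top-down rule has sensitivity at least $\frac1{12}\sqrt{q/\log_2q}$.
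\end{corollary}

\begin{proof}
A share-based value is a target times a base forecast divided by a sum of base forecasts, which gives the bound $3$.

Given a top-down rule for $r=3$ with sensitivity $\Lambda$, necessarily at least $1$, reconcile the four datasets as follows. Keep $\mathcal T_1$. Scale $\mathcal T_3$ and $\mathcal T_4$ by shares to match its product and warehouse totals. This fixes totals by week, seller and region with sensitivity at most $3$. Fit $\mathcal T_2$ to these totals using the given rule. The result is a rule with sensitivity at most $3\Lambda$, so Theorem \ref{thm:four} applies.

For $r=2$, keep the first dataset of Proposition \ref{prop:three}, scale the second, and fit the third.
\end{proof}

\subsection{Revisions vs.\ Errors}
Our lower bounds compare two reconciled plans. They do not say that reconciliation must be inaccurate. If the truth lies in $\cone$, a nearest point of $\cone$ for $d$ at most doubles the error, by the triangle inequality. They are also worst-case statements, and we make no claim about the data in \cite{wang}.

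A single revision need not disturb many items. For the rule in Eq.~\eqref{eq:rule1}, the $\gamma$-weighted root mean square change in $\log R_n$ is at most $d(\yhat,\yhat')$; see Eq.~\eqref{eq:energy}. The average bound in Theorem \ref{thm:hadamard} is possible because different items are exposed to different revisions.

\subsection{What remains open?}
We do not know whether the logarithm in Theorem \ref{thm:sqrtK} is necessary. The rules behind Theorems \ref{thm:extension} and \ref{thm:sqrtK} involve $K$-dimensional integrals, and we do not claim that they are practical at scale. Eq.~\eqref{eq:rule1}, by contrast, is a smooth separable convex program.

For the datasets of Proposition \ref{prop:three}, our bounds on $\Lambda(\A)$ are $\Omega(\log q)$ and $O(\sqrt{q\log q})$. Corollary \ref{cor:network} gives $O(\log q)$ for a typical item, but we have not proved this for the worst item.

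\section{Related Work}\label{sec:related}
For a survey of reconciliation see \cite{survey}. Nonnegativity is usually enforced by quadratic programming \cite{wickramasuriya,wang} or by truncating bottom-level forecasts \cite{difonzo}, and reconciliation with some forecasts held fixed is studied in \cite{zhang}. We know of no earlier bounds on the percentage sensitivity achievable by arbitrary rules.

Near one coherent point, our question reduces to the classical study of projection constants. A subspace of dimension $m$ admits a projection of norm at most $\sqrt m$ \cite{kadec}. In a finite-dimensional space, a subspace of codimension $K$ admits one of norm at most $1+\sqrt K$ \cite{garling}. Lower bounds from Hadamard matrices go back to Sobczyk \cite{sobczyk}, and the passage from Lipschitz retractions to linear projections is due to Lindenstrauss \cite{lindenstrauss}. Theorem \ref{thm:hadamard} is a direct combination of these last two ideas. What Theorem \ref{thm:four} adds is that the obstruction occurs in four complete tables. For networks the local question is one of oblivious routing, for which the optimal competitive ratio is logarithmic \cite{bartal,racke}.

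These linear results give a different projection at each coherent point, and say nothing about inputs far from $\cone$. Our upper bounds give one positive map on the whole orthant. On $\cone$, the distance $d$ is Thompson's metric \cite{nussbaum}. The closely related Hilbert metric of a polytope is bi-Lipschitz equivalent to a norm, with constants depending on the polytope \cite{bernig}. Naor \cite{naor} extends Lipschitz maps from subsets of $\ell_\infty^N$ into Banach spaces with loss $O(\sqrt N)$. This does not directly give a rule, because $\cone$ need not be convex in logarithmic coordinates.

The use of exponential densities to gain stability is familiar from differential privacy \cite{mcsherry,hardt}. Our derivation of concentration from Pr\'ekopa's theorem is in the spirit of \cite{bobkov}.

\appendix
\section*{Appendix}
Throughout the appendices we use the following notation:
\begin{itemize}
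\item $x=\yhat$ is the base forecast;
\item $\|P\|$ is the operator norm of $P$ between spaces with the maximum norm, that is, its largest absolute row sum;
\item a dot denotes the derivative along a curve $s\mapsto xe^{sg}$ with $\|g\|_\infty\le1$.
\end{itemize}
A locally Lipschitz positive map has sensitivity at most $\Lambda$ if, along every such curve, the derivatives of the logarithms of its entries are at most $\Lambda$ in absolute value almost everywhere.

\section{Proofs of the lower bounds}\label{app:lower}
\subsection{From rules to linear projections}
For $z\ge\zeros$ with $\A z=\zeros$ and nonempty support $J$, the space of coherent percentage changes is
\[
E_z=\Big\{h\in\R^J:\sum_{n\in J}z_nh_na_n=0\Big\}.
\]
The next lemma adapts the averaging argument of \cite{lindenstrauss}.

\begin{lemma}\label{lem:linear}
If some rule has sensitivity $\Lambda<\infty$, then there is a linear projection $P$ of $\R^J$ onto $E_z$ with $\|P\|\le\Lambda$.
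\end{lemma}

\begin{proof}
Suppose first that $z>\zeros$. For $\|h\|_\infty<r<1$, put $f(h)=R(z(\ones+h))/z-\ones$. This map takes values in $E_z$ and fixes the points of $E_z$ in its domain. Its Lipschitz constant in the maximum norm is at most $\Lambda_r=\Lambda(1-r)^{-\Lambda-1}$.

Mollify $f$ to obtain smooth $E_z$-valued maps $f_\epsilon$ on the ball of radius $r/2$. They satisfy $\|Df_\epsilon\|\le\Lambda_r$ and converge uniformly to $f$. Let $\chi$ be a smooth probability density on $E_z$ with compact support in this ball, and set $P_\epsilon=\int_{E_z}Df_\epsilon(h)\chi(h)\,dh$. Then $\|P_\epsilon\|\le\Lambda_r$ and the range of $P_\epsilon$ lies in $E_z$. For $v\in E_z$, integration by parts gives
\[
P_\epsilon v=-\int_{E_z}f_\epsilon(h)\,\partial_v\chi(h)\,dh\ \longrightarrow\ -\int_{E_z}h\,\partial_v\chi(h)\,dh=v .
\]
Take a limit point as $\epsilon\to0$, and then a limit point as $r\to0$.

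For general $z$, fix $z'\in\cone$ and apply the first case to $z^\epsilon=z+\epsilon z'$. Let $P$ be a limit point of the resulting $N\times N$ projections $P^\epsilon$. Since $\A(z^\epsilon P^\epsilon g)=\zeros$ for every $g$, the restriction of $Pg$ to $J$ lies in $E_z$. If $h\in E_z$ is extended by zeros, then $zh/z^\epsilon$ is fixed by $P^\epsilon$ and tends to $h$, so $Ph=h$. The $J\times J$ block of $P$ is the required projection.
\end{proof}

We say that $E_z$ \emph{encodes} a subspace $F\subseteq\R^m$ if there are linear maps $\iota:\R^m\to\R^J$ and $\pi:\R^J\to\R^m$ of norm at most $1$ with
\[
\pi\iota=I,\qquad\iota F\subseteq E_z,\qquad\pi E_z\subseteq F .
\]
In this case $\pi P\iota$ is a projection onto $F$ of norm at most $\|P\|$. A lower bound for all projections onto $F$ is then a lower bound for $\Lambda(\A)$.

\begin{lemma}\label{lem:trace}
Suppose an $m\times m$ matrix $U$ fixes every vector of $F\subseteq\R^m$ and has entries of absolute value at most $\epsilon$. Then the average absolute row sum of any projection $P$ onto $F$ is at least $\dim F/(\epsilon m)$.
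\end{lemma}

\begin{proof}
Since $UP=P$, we have $\dim F=\tr P=\tr(UP)\le\epsilon\sum_{i,j}|P_{ij}|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hadamard}]
Index the items by $v\in\mathbb F_2^{2k}$. Let $f(v)=(-1)^{v_1v_2+\dots+v_{2k-1}v_{2k}}$ and $\chi_\xi(v)=(-1)^{\xi\cdot v}$. Summing over one pair of coordinates at a time gives
\[
\sum_vf(v)\chi_\xi(v)=\sqrt N f(\xi).
\]
Let the rows of $\A$ be the $\chi_\xi$ with $f(\xi)=-1$. The case $\xi=0$ shows that there are $(N-\sqrt N)/2$ of them. The kernel of $\A$ is spanned by the remaining characters, which include $\ones$.

The matrix $U_{vw}=f(v+w)/\sqrt N$ satisfies $U\chi_\xi=f(\xi)\chi_\xi$, so it fixes $\ker\A=E_{\ones}$. Lemmas \ref{lem:linear} and \ref{lem:trace} give $\Lambda(\A)\ge(N+\sqrt N)/(2\sqrt N)$. If a rule is differentiable at $\ones$, its Jacobian there is itself a projection onto $\ker\A$, with absolute row sums $s_n(\ones)$.
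\end{proof}

For other values of $N\ge4$, append copies of columns to this matrix and apply Lemma \ref{lem:linear} with $z$ equal to zero on the copies. Thus the worst case is $\Theta(\sqrt N)$ for all $N$.

\subsection{Four datasets}
\begin{proof}[Proof of Theorem \ref{thm:four}]
Let $k\ge1$ be the largest integer with $2^{k+1}(k+1)<q$, and put $M=2^k$. Then $4M(k+2)\ge q$ and $k+2\le\log_2q$, so $M\ge q/(4\log_2q)$.

Let $H_{vw}=(-1)^{v\cdot w}/\sqrt M$ for $v,w\in\{0,1\}^k$, so that $H^2=I$. Let $F=\{(\alpha,H\alpha):\alpha\in\R^M\}$. The matrix $\left[\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\right]$ fixes $F$, so by Lemma \ref{lem:trace} every projection onto $F$ has norm at least $\sqrt M/2$. It remains to find $z$ such that $E_z$ encodes $F$.

\emph{Step 1: an additive system.} For $v\in\{0,1\}^k$ and $\sigma\in\{+,-\}$, introduce variables $w^\sigma_{\ell,v}$ in layers $\ell=0,\dots,k$, and variables $r_v^\sigma$ and $o_v$ in layer $k+1$. Impose
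\begin{align}
w^\sigma_{\ell,v}&=w^\sigma_{\ell-1,v^0}+w^{\sigma(-1)^{v_\ell}}_{\ell-1,v^1}\qquad(1\le\ell\le k),\label{eq:butterfly}\\
r^\sigma_v+o_v&=w^\sigma_{k,v},\label{eq:output}
\end{align}
where $v^0$ and $v^1$ denote $v$ with bit $\ell$ set to $0$ and $1$. There are $2M(k+1)<q$ equations. For any real solution, the differences $\delta_{\ell,v}=(w^+_{\ell,v}-w^-_{\ell,v})/2$ satisfy
\begin{equation}\label{eq:fwht}
\delta_{\ell,v}=\delta_{\ell-1,v^0}+(-1)^{v_\ell}\delta_{\ell-1,v^1}.
\end{equation}
This is the fast Walsh--Hadamard recursion, so
\begin{equation}\label{eq:io}
(r^+-r^-)/2=\delta_k=\sqrt M\,H\delta_0 .
\end{equation}
One positive solution, which we call $w^*$, is $w^\sigma_{\ell,v}=2^\ell$, $r_v^\sigma=\sqrt M$ and $o_v=M-\sqrt M$.

\emph{Step 2: coloring the equations.} Give Eq.~\eqref{eq:butterfly} the color $c(\ell,v)=\ell+v_1+\dots+v_\ell$ modulo $3$. Give Eq.~\eqref{eq:output} the color $c(k,v)+1$ if $\sigma=+$, and $c(k,v)+2$ if $\sigma=-$.

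For $\ell<k$, the variable $w^\sigma_{\ell,v}$ occurs on the right of exactly two equations, with colors $c(\ell,v)+1$ and $c(\ell,v)+2$. For $\ell=k$ it occurs on the right of one equation, which has one of these two colors. It occurs on the left of at most one equation, with color $c(\ell,v)$. The variable $o_v$ occurs in two equations of different colors, and $r_v^\sigma$ occurs in one equation. Thus no variable occurs in two equations of the same color.

Call a variable even or odd according to its layer. Each equation equates a sum of even variables with a sum of odd variables. Moreover, distinct variables of the same parity occur in distinct nonempty sets of equations. For layers $1,\dots,k$, this holds because each variable is alone on the left of an equation. Two variables of layer $0$ share at most one of their two equations. For layer $k+1$ it is clear from Eq.~\eqref{eq:output}.

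\emph{Step 3: placing the system in the tables.} In every dimension, name some of the $q$ labels after the equations, and name one further label $*$. Number the three dimensions of $\mathcal T_1$, and those of $\mathcal T_2$, as $0,1,2$ in the order listed. Given any values of the variables, fill the tables as follows.
\begin{itemize}
\item Put each even variable in $\mathcal T_1$ and each odd variable in $\mathcal T_2$. Its label in dimension $c$ is the equation of color $c$ that contains it, or $*$ if there is none. By Step 2 these cells are distinct.
\item In cell $(*,*,*)$ of $\mathcal T_1$ put the sum of all odd variables. In that cell of $\mathcal T_2$ put the sum of all even variables.
\item On the diagonals of $\mathcal T_3$ and $\mathcal T_4$ put the product totals and the warehouse totals of $\mathcal T_1$, respectively.
\end{itemize}
All other cells are zero. This defines a linear map $\Gamma$ with nonnegative coefficients.

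When $\mathcal T_3$ and $\mathcal T_4$ are diagonal, coherence says that $\mathcal T_1$ and $\mathcal T_2$ have the same one-way totals in each of the dimensions $0,1,2$, and that the diagonals record the totals in dimensions $1$ and $2$. Agreement in dimension $c$ at the label of an equation of color $c$ is exactly that equation. In the image of $\Gamma$ the grand totals agree, so agreement at all other labels implies agreement at $*$.

Hence $\Gamma$ sends solutions to coherent vectors. Put $z=\Gamma w^*$, with support $J$. Conversely, the variable cells of any coherent vector supported on $J$ form a solution.

\emph{Step 4: the encoding.} Given $(\alpha,\beta)\in\R^{2M}$, define $\delta_\ell$ by Eq.~\eqref{eq:fwht} with $\delta_0=\alpha$. Let $w(\alpha,\beta)$ be the assignment
\[
w^\sigma_{\ell,v}=\sigma\delta_{\ell,v},\qquad r^\sigma_v=\sigma\sqrt M\beta_v,\qquad o_v=0 .
\]
It always satisfies Eq.~\eqref{eq:butterfly}, and it satisfies Eq.~\eqref{eq:output} when $\beta=H\alpha$. Entrywise, $|w(\alpha,\beta)|\le\|(\alpha,\beta)\|_\infty w^*$. Since $\Gamma$ is nonnegative, the map $\iota(\alpha,\beta)=\Gamma w(\alpha,\beta)/z\in\R^J$ has norm at most $1$ and sends $F$ into $E_z$.

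For $h\in\R^J$, write $h[\cdot]$ for its entry in the cell of a variable, and define $\pi h=(\alpha,\beta)$ by
\[
\alpha_v=\tfrac12\big(h[w^+_{0,v}]-h[w^-_{0,v}]\big),\qquad\beta_v=\tfrac12\big(h[r^+_v]-h[r^-_v]\big).
\]
Then $\|\pi\|\le1$ and $\pi\iota=I$. If $h\in E_z$, then Eq.~\eqref{eq:io} applied to $zh$ gives $\sqrt M\beta=\sqrt MH\alpha$, so $\pi h\in F$.
\end{proof}

\subsection{Three datasets}
\begin{proof}[Proof of Proposition \ref{prop:three}]
Since $\Lambda(\A)\ge1$, we may assume that $q$ is large. Let $M\in\{q-1,q\}$ be even. There is a $3$-regular graph on $M$ vertices in which at least $c_0|S|$ edges leave every vertex set $S$ with $|S|\le M/2$, where $c_0>0$ is absolute \cite{bollobas}.

On these $M$ labels, let $z$ be the adjacency matrix in the first table and $3I$ in the other two. View the support of the first table as $3M$ directed arcs, and let $\partial$ send a flow on the arcs to its net outflow at each vertex. Then $E_z$ encodes $\ker\partial$. Here $\pi$ restricts to the first table, and $\iota$ fills both diagonal cells at $v$ with the average of the three arcs entering $v$.

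Let $P$ be a projection onto $\ker\partial$. Then $I-P=Q\partial$, where $Q$ is a linear right inverse of $\partial$ on vectors with sum zero. Put $f_v=Q(e_v-\ones/M)$. Pairing $\partial f_v$ with the graph distance from $v$ shows that $\|f_v\|_1$ is at least the mean distance from $v$. As the degree is $3$, this is at least $c_1\log M$ for an absolute $c_1>0$. Hence some arc $a$ has $\sum_v|f_v(a)|\ge(c_1/3)\log M$.

Let $b=\sum_v\operatorname{sign}(f_v(a))(e_v-\ones/M)$. It has sum zero and $\|b\|_\infty\le2$. By expansion and the max-flow min-cut theorem, $b=\partial h$ for some $h$ with $\|h\|_\infty\le2/c_0$. Therefore
\[
(c_1/3)\log M\le\|Qb\|_\infty=\|(I-P)h\|_\infty\le(2/c_0)(1+\|P\|).\qedhere
\]
\end{proof}

\section{Proofs for reweighted least squares}\label{app:reweighted}
\begin{proof}[Proof of Theorem \ref{thm:sqrtN}]
The objective has positive definite Hessian and tends to infinity as any $y_n$ tends to $0$ or $\infty$. It therefore has a unique minimizer $y$, which is smooth in $x$ by the implicit function theorem. Each summand is smallest at $u_n=1$, so coherent inputs are fixed.

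The optimality condition is
\begin{equation}\label{eq:kkt}
\sum_n\gamma_n\Big(\frac{y_n}{x_n^2}-\frac1{y_n}\Big)v_n=0\qquad\text{for all }v\in\ker\A .
\end{equation}
The coefficient of $v_n$ equals $W_{nn}(y_n-x_n)$, which proves (1). Taking $v=y$ gives $\sum_n\gamma_nu_n^2=1$.

Write $\dot y=yh$, so that $h\in E_y$. Differentiate Eq.~\eqref{eq:kkt} with $v$ fixed, and then write $v=yh'$. This gives
\begin{equation}\label{eq:dkkt}
\sum_n\gamma_n\big((1+u_n^2)h_n-2u_n^2g_n\big)h_n'=0\qquad\text{for all }h'\in E_y .
\end{equation}
With $h'=h$ we obtain
\begin{equation}\label{eq:energy}
\sum_n\gamma_nh_n^2=\sum_n\gamma_nu_n^2(2g_nh_n-h_n^2)\le\sum_n\gamma_nu_n^2g_n^2\le1 .
\end{equation}
Since $s_n$ is the largest value of $|h_n|$ over $\|g\|_\infty\le1$, this proves (2).

For (3), put $\omega_n=\gamma_n(1+u_n^2)$ and $f_n=2u_n^2g_n/(1+u_n^2)$. Then $|f_n|\le2$ and $\sum_n\omega_nf_n^2\le4$. Use the inner product with weights $\omega$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of $E_y$. Eq.~\eqref{eq:dkkt} says that $h=f-\Pi f$. By Cauchy--Schwarz,
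\[
|(\Pi f)_n|=\frac{|\langle f,\Pi e_n\rangle_\omega|}{\omega_n}\le2\sqrt{\Pi_{nn}/\omega_n}.
\]
Thus $s_n\le2+2\sqrt{\Pi_{nn}/\gamma_n}$. Now apply the triangle inequality and $\sum_n\Pi_{nn}=K$.
\end{proof}

For networks we can use localization of electrical flows. Let $B$ be the vertex-edge incidence matrix of a graph on $m$ vertices, let $D$ be positive diagonal, and let $\Pi'$ be the Euclidean projection onto the range of $DB^\top$. Then the entrywise absolute value $|\Pi'|$ has spectral norm $O(\log m)$. This is proved in \cite{gurel}, improving the bound $O(\log^2m)$ of \cite{schild}.

\begin{corollary}\label{cor:network}
For the datasets of Proposition \ref{prop:three}, the rule in Eq.~\eqref{eq:rule1} satisfies $(\sum_n\gamma_ns_n^2)^{1/2}=O(\log q)$ at every base forecast.
\end{corollary}

\begin{proof}
Here $\A$ has the row space of an incidence matrix whose vertices are the $3q$ labels. With $\Omega=\operatorname{diag}(\omega)$ and $D=\Omega^{-1/2}\operatorname{diag}(y)$, we have $\Pi=\Omega^{-1/2}\Pi'\Omega^{1/2}$. Hence $s_n\le2+2\gamma_n^{-1/2}(|\Pi'|\sqrt\omega)_n$, and $\|\sqrt\omega\|_2^2=2$.
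\end{proof}

\section{Proof of the extended share formula}\label{app:extension}
For $\theta\in\R^K$ write $t_n=x_na_n^\top\theta$. If $\theta\ne0$, then $\A^\top\theta$ is nonzero and orthogonal to a positive vector, so it has a positive entry. By compactness, $\max_nt_n\ge c_x\|\theta\|_2$ for some $c_x>0$, locally uniformly in $x$. This ensures that the densities here and in Appendix \ref{app:sqrtK} decay at least exponentially, which justifies integration by parts and differentiation under the integral.

\begin{proof}[Proof of Theorem \ref{thm:extension}]
Let $V(\theta)=\sum_n(t_n)_+$. The density is positive everywhere, so $R(x)>\zeros$. Almost everywhere, $\nabla V$ is the sum of $x_na_n$ over those $n$ with $t_n>0$. Integration by parts then gives $\A R(x)=2\E\nabla V=\zeros$.

If $x\in\cone$, then $\sum_nt_n=0$, so $V=\frac12\sum_n|t_n|$ is even. Every probability in Eq.~\eqref{eq:rule2} is then $1/2$, and $R(x)=x$.

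The integral of $e^{-V}$ over a fixed cone is nonincreasing in each $x_n$ and homogeneous of degree $-K$ in $x$. Its logarithm is therefore $K$-Lipschitz for $d$. Each probability is a ratio of two such integrals, so the sensitivity is at most $2K+1$.

Finally, if each column has a single nonzero entry $\pm1$, then $V=\sum_k\big(S_k^+(\theta_k)_++S_k^-(-\theta_k)_+\big)$. The coordinates of $\theta$ are independent, and $\Pr[\pm\theta_k>0]=S_k^\mp/(S_k^++S_k^-)$.
\end{proof}

\section{Proof of the bound for few constraints}\label{app:sqrtK}
\subsection{Reductions and notation}
We first merge equal columns. Let $\bar x_j$ be the sum of the base forecasts whose column is the $j$th distinct one, and let $\bar R$ be a rule for the matrix of distinct columns. For an item $n$ in class $j$, set $R_n(x)=(x_n/\bar x_j)\bar R_j(\bar x)$. This is a rule for $\A$, and its sensitivity exceeds that of $\bar R$ by at most $2$.

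It therefore suffices to show that $\Lambda(\A)=O(B)$, where $B=\sqrt{K\log N}$. By Theorems \ref{thm:sqrtN} and \ref{thm:extension} we may assume $N\ge100$ and $\log N\le K$. Then $4\le\log N\le B\le K$.

We build two maps of the same form. For a convex function $\phi$, let $\theta$ have density proportional to $e^{-V}$ with $V=\sum_n\phi(t_n)$, and put
\[
G^\phi_n(x)=x_n\,\E\phi'(t_n).
\]
For both choices of $\phi$ below, $G^\phi$ is continuously differentiable on $\R^N_{>0}$. The identities $\E\nabla V=0$ and $\E\,\theta^\top\nabla V=K$ give
\begin{equation}\label{eq:ibp}
\A G^\phi(x)=\zeros,\qquad\E\sum_nt_n\phi'(t_n)=K .
\end{equation}
Where $G^\phi_n>0$, differentiation gives
\begin{equation}\label{eq:score}
\frac{\dot G^\phi_n}{G^\phi_n}=g_n+\frac{g_n\E[t_n\phi''(t_n)]-\Cov(\phi'(t_n),S)}{\E\phi'(t_n)},\qquad S=\sum_jg_jt_j\phi'(t_j).
\end{equation}
The first map fixes $\cone$ and is stable near it. The second is stable everywhere but need not fix $\cone$. We use two published results.
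\begin{itemize}
\item \emph{The Brascamp--Lieb inequality} \cite{brascamp}. If $V$ is $C^2$ with positive definite Hessian and $e^{-V}$ is integrable, then $\Var S\le\E[\nabla S^\top(\nabla^2V)^{-1}\nabla S]$ for every $C^1$ function $S$ of finite variance.
\item \emph{Pr\'ekopa's theorem} \cite{prekopa}. If $V(\theta,s)$ is jointly convex, then $\log\int e^{-V(\theta,s)}d\theta$ is concave in $s$.
\end{itemize}

\subsection{Nearly coherent forecasts}
\begin{lemma}\label{lem:near}
On $\mathcal U=\{x:d(x,\cone)<1/100\}$ there is a $C^1$ map $X:\mathcal U\to\cone$ that fixes $\cone$ and satisfies $\frac12\le X_n/x_n\le\frac32$ and $|\dot X_n|\le49BX_n$.
\end{lemma}

\begin{proof}
Let $p=1+1/\log N$ and $\rho(t)=(N^{-2}+t^2)^{1/2}$, and put
\[
\phi(t)=8t+\rho(t)^p/p,\qquad X=G^\phi/8 .
\]
Since $\rho\ge1/N$, we have $\rho^{p-1}\ge1/e$. Direct differentiation gives
\begin{equation}\label{eq:phi}
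\phi'(t)=8+t\rho^{p-2},\qquad(p-1)\rho^{p-2}\le\phi''(t)\le\rho^{p-2}.
\end{equation}
If $x\in\cone$, then $\sum_nt_n=0$ and $V$ is even, so $X(x)=x$.

Let $x\in\mathcal U$ and write $\rho_n=\rho(t_n)$. Choose $z\in\cone$ with $|1-z_n/x_n|\le1/50$ for all $n$. Then
\[
8\Big|\sum_nt_n\Big|=8\Big|\sum_n(1-z_n/x_n)t_n\Big|\le\frac{8e}{50}\sum_n\rho_n^p\le\frac12\sum_n\rho_n^p .
\]
Also $t^2\rho^{p-2}=\rho^p-N^{-2}\rho^{p-2}\ge\rho^p-1/N$. Hence Eq.~\eqref{eq:ibp} gives
\[
\E\sum_n\rho_n^p\le2K+2\le\min(4K,2N).
\]
By Jensen's inequality, $\E\rho_n^{2(p-1)}\le(2N)^{2/\log N}\le16$. With Eq.~\eqref{eq:phi}, this yields
\[
4\le\E\phi'(t_n)\le12,\qquad\Var\phi'(t_n)\le16,\qquad\E|t_n\phi''(t_n)|\le4 .
\]
The first of these is the claimed bound on $X_n/x_n$.

It remains to bound $\Var S$. With $b_n=x_na_n$, we have $\nabla^2V=\sum_n\phi''(t_n)b_nb_n^\top$ and $\nabla S=\sum_nc_nb_n$, where
\[
|c_n|=|g_n|\,|\phi'(t_n)+t_n\phi''(t_n)|\le8+2\rho_n^{p-1}\le24\rho_n^{p-1}.
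\]
Cauchy--Schwarz gives $\nabla S^\top(\nabla^2V)^{-1}\nabla S\le\sum_nc_n^2/\phi''(t_n)$. By the Brascamp--Lieb inequality,
\[
\Var S\le\frac{24^2}{p-1}\,\E\sum_n\rho_n^p\le(48B)^2 .
\]
Eq.~\eqref{eq:score} now gives $|\dot X_n|/X_n\le2+48B\le49B$.
\end{proof}

\subsection{Arbitrary forecasts}
\begin{lemma}\label{lem:far}
There is a map $Y:\R^N_{>0}\to\cone$ with Lipschitz constant at most $32B$ for $d$, such that $d(Y(x),x)\le2\log N+2d(x,\cone)$.
\end{lemma}

\begin{proof}
\emph{Step 1: capping the forecasts.} Define
\[
\mu_n(x)=\max\{z_n:\A z=\zeros,\ \zeros\le z\le x\}.
\]
The map $\mu$ is positive, monotone and homogeneous of degree one, so it is $1$-Lipschitz for $d$. It fixes $\cone$, and hence $d(\mu(x),x)\le2d(x,\cone)$. Put
\[
\phi(t)=N^{-2}t+\tfrac12t_+^2,\qquad Y=G^\phi\circ\mu .
\]
We will bound $G^\phi_n(x)/x_n$ and the right side of Eq.~\eqref{eq:score} at each point $x$ in the range of $\mu$. The lemma then follows from the chain rule along Lipschitz curves.

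Let $x=\mu(x')$. A maximizer $z$ in the definition of $\mu_n(x')$ satisfies $\zeros\le z\le x$ and $z_n=x_n$. Since $\sum_j(z_j/x_j)t_j=0$, we get $|t_n|\le\sum_j(t_j)_+$. With $Q=\sum_j(t_j)_+^2$, it follows that
\begin{equation}\label{eq:linearpart}
N^{-2}\sum_n|t_n|\le\sqrt Q .
\end{equation}
Eq.~\eqref{eq:ibp} gives $K\ge\E Q-\E\sqrt Q\ge(\E Q-1)/2$, so $\E Q\le3K$. Therefore
\[
N^{-2}\le G^\phi_n(x)/x_n\le1+\sqrt{3K}\le N,
\]
which proves the distance bound.

\emph{Step 2: concentration.} Put $\xi_j=\frac12(t_j)_+^2$. Given $b\in\R^N$ with $\|b\|_\infty\le\frac12$, let $c_j=b_j/(1-b_j)$. The function $(t,\tau)\mapsto t_+^2/\tau$ is jointly convex for $\tau>0$. Apply Pr\'ekopa's theorem to $\sum_j\big(N^{-2}t_j+\xi_j/(1+sc_j)\big)$. It shows that
\[
\Psi(s)=\log\E\exp\sum_j\frac{sc_j}{1+sc_j}\,\xi_j
\]
is concave on a neighborhood of $[0,1]$. As $\Psi(0)=0$, we have $\Psi(1)\le\Psi'(0)=\sum_jc_j\E\xi_j$. Since $c_j/(1+c_j)=b_j$ and $c_j-b_j\le2b_j^2$, this gives
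\begin{equation}\label{eq:mgf}
\log\E\exp\sum_jb_j(\xi_j-\E\xi_j)\le3K\|b\|_\infty^2 .
\end{equation}

\emph{Step 3: the covariance.} Fix $n$ and let $F=\phi'(t_n)/\E\phi'(t_n)$. Then $F>0$, $\E F=1$ and $\E F^2\le N^4(2+6K)\le N^6$. By Jensen's inequality, $\E[F\log F]\le\log\E F^2\le6\log N$. Jensen's inequality also gives
\[
\E[FZ]\le\E[F\log F]+\log\E e^Z
\]
for each of the random variables $Z$ used below.

Split $S=S_1+S_2$, where $S_1=2\sum_jg_j\xi_j$ and $S_2=N^{-2}\sum_jg_jt_j$. Let $\lambda=\frac12\sqrt{(\log N)/K}\le\frac12$. Take $Z=\pm\frac\lambda2(S_1-\E S_1)$, and use Eq.~\eqref{eq:mgf} with $b=\pm\lambda g$. We obtain
\[
|\Cov(F,S_1)|\le\frac2\lambda\big(6\log N+3K\lambda^2\big)=27B .
\]
The case $g=\ones$ shows that $\E[FQ]\le3K+27B\le30K$. By Eq.~\eqref{eq:linearpart},
\[
|\Cov(F,S_2)|\le\E[F\sqrt Q]+\E\sqrt Q\le(\sqrt{30}+\sqrt3)\sqrt K\le4B .
\]
Finally, $0\le t\phi''(t)=t_+\le\phi'(t)$ for $t\ne0$. The right side of Eq.~\eqref{eq:score} is thus at most $2+31B\le32B$ in absolute value.
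\end{proof}

\subsection{Combining the two maps}
\begin{proof}[Proof of Theorem \ref{thm:sqrtK}]
Let $\tau(x)=\min\{1,200\,d(x,\cone)\}$, and set
\[
\alpha=N^{8(1-\tau)}-1,\qquad\beta=N^{8\tau}-1,\qquad R=\frac{\alpha X+\beta Y}{\alpha+\beta}.
\]
Where $d(x,\cone)\ge1/200$, we have $\alpha=0$ and $R=Y$. So $R$ is defined everywhere, is locally Lipschitz, and takes values in $\cone$. On $\cone$ we have $\beta=0$ and $R(x)=X(x)=x$. Thus $R$ is a rule, and it remains to bound its derivative on $\mathcal U$.

On $\mathcal U$, Lemmas \ref{lem:near} and \ref{lem:far} give $d(X,Y)\le3\log N$. Since $\alpha+\beta\ge N^4-1\ge N^3$, the numerator $D_n=\alpha X_n+\beta Y_n$ is at least $\max(X_n,Y_n)$.

Put $\kappa=1600\log N$. Almost everywhere along each curve, $|\dot\alpha|\le\kappa(\alpha+1)$ and $|\dot\beta|\le\kappa(\beta+1)$. Hence
\[
|\dot D_n|\le49BD_n+\kappa(D_n+X_n+Y_n)\le(49B+3\kappa)D_n,\qquad|\dot\alpha+\dot\beta|\le3\kappa(\alpha+\beta).
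\]
The sensitivity of $R$ is therefore at most $49B+6\kappa$, which is $O(B)$ because $\log N\le B$.
\end{proof}

\end{document}
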